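\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cN{\mathcal{N}}

\title{A Short Proof of Gaussian Rank Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goldwasser, Fithian and Hooker gave a test of whether the largest of several independent Gaussian observations, with known and unequal variances, comes from the largest mean.
Existing proofs of its validity work out a truncated normal law after selection, then calibrate pairwise p-values over a composite null.
This note gives a short, self-contained proof that needs neither step.
It rests on two facts about the winner's smallest standardized lead: it is a 1-Lipschitz function of the noise, and under the null it lies below one standard normal coordinate of that noise.
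The resulting inequality also justifies the procedures for the top-$K$ ranking and the top-$K$ set.
\end{abstract}

\section{Introduction}

A comparison of treatments, products or models usually ends with one candidate in first place. Before acting on that outcome, an analyst wants to know whether noise could have produced it. The question is harder than a two-sample comparison, because the data have chosen which candidate is examined.

To be precise, let $X_1,\ldots,X_d$ be independent, with $d\geq2$, $X_j\sim\cN(\mu_j,\sigma_j^2)$ and known $\sigma_j>0$. In the vocabulary of \citet{HF}, the largest observation is the ``winner'' and the next is the ``runner-up.'' We call $i$ the ``best'' if $\mu_i>\mu_j$ for every $j\neq i$, so there is no best when the top means are tied. Ties among the observations have probability zero and are ignored. Rank verification asks when the winner may be declared the best.

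For equal variances, \citet{GM} showed that a two-sided $Z$-test of the winner against the runner-up is enough, whatever the value of $d$. \citet{SKH} gave another proof, and \citet{HF} treated a class of exponential families by selective inference.

With unequal variances that rule fails, since the best may be a noisy variable that landed below second place. \citet{GFH} constructed a valid test for this case, and its validity is their main theorem. In independent work, \citet{Sood25} obtained the same test as a special case of one for arbitrary covariance. His proof is the simplest we know of, and relies on the theory of selectively dominant p-values \citep{Sood24}. Both papers determine how selection truncates each pairwise statistic, and show that each corrected p-value is valid.

We instead study a single number, the winner's smallest standardized lead. Geometrically, it is the distance from the standardized data to the boundary of the region with the same winner. The theorem holds because a Gaussian that lands in a wrong region seldom lands deep inside it. Proving this takes one comparison of two integrals, and no result from selective inference.

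Section~\ref{sec:test} states the theorem, proves it, and compares the proof with its predecessors. Section~\ref{sec:procedures} applies the same inequality to the two top-$K$ procedures of \citet{GFH}.

\section{Verifying the Winner}\label{sec:test}

We keep the labels $1,\ldots,d$ fixed rather than sorting the data. The index $i$ below plays the role of the index $1$ in \citet{GFH}. Write $\varphi$ and $\Phi$ for the standard normal density and CDF. Throughout, $\alpha\in(0,1)$ is arbitrary and
\[
t=\Phi^{-1}(1-\alpha/2)>0.
\]

\subsection{Theorem Statement}

\begin{theorem}[\citealp{GFH}]\label{thm:winner}
For $j\neq i$, let
\[
\bar\mu_{ij}=\frac{\sigma_j^2X_i+\sigma_i^2X_j}{\sigma_i^2+\sigma_j^2},\qquad
\bar\sigma_{ij}=\frac{\sigma_i^2}{\sqrt{\sigma_i^2+\sigma_j^2}},\qquad
\bar\eta_{ij}=\max\Big(\bar\mu_{ij},\ \max_{k\neq i,j}X_k\Big),
\]
where an empty maximum is $-\infty$, and let
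\[
p_i^*=\max_{j\neq i}p_{ij},\qquad
p_{ij}=\frac{1-\Phi\big((X_i-\bar\mu_{ij})/\bar\sigma_{ij}\big)}{1-\Phi\big((\bar\eta_{ij}-\bar\mu_{ij})/\bar\sigma_{ij}\big)}.
\]
If $\mu_i\leq\max_{j\neq i}\mu_j$, then
\[
\P(p_i^*\leq\alpha\mid i\text{ wins})\leq\alpha.
\]
Moreover, the rule that verifies the winner $i$ when $p_i^*\leq\alpha$ makes a false verification with probability at most $\alpha$.
\end{theorem}

Define the pairwise $Z$-statistics, and the \emph{margin} of $i$, by
\[
Z_{ij}=\frac{X_i-X_j}{\sqrt{\sigma_i^2+\sigma_j^2}},\qquad M_i=\min_{j\neq i}Z_{ij}.
\]
Thus $i$ wins exactly when $M_i>0$. If $i$ is not the best, a single $Z$-test shows that $\P(M_i\geq t)\leq\alpha/2$, but summing this over the possible winners loses a factor of order $d$. We will improve the bound to $\alpha\,\P(M_i>0)$, which can be summed without loss.

\subsection{Proof of Theorem \ref{thm:winner}}\label{sec:proof}

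The numerator of $p_{ij}$ is $1-\Phi(Z_{ij})$, because $X_i-\bar\mu_{ij}=\bar\sigma_{ij}Z_{ij}$. The denominator is at most $1/2$, because $\bar\eta_{ij}\geq\bar\mu_{ij}$. Hence $p_{ij}\geq2(1-\Phi(Z_{ij}))$ for every $j\neq i$, and
\begin{equation}\label{eq:margin}
p_i^*\leq\alpha\quad\Longrightarrow\quad M_i\geq t.
\end{equation}
The following lemma controls the margin.

\begin{lemma}\label{lemma:depth}
Let $G\sim\cN(0,I_d)$. Let $m:\R^d\to\R$ be 1-Lipschitz in the Euclidean norm, and suppose there is a unit vector $u$ with $m(g)\leq u^\top g$ for all $g$. Then
\[
\P(m(G)\geq t)\leq\alpha\,\P(m(G)>0).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:depth}]
Rotate so that $u$ is the first coordinate vector, and condition on the other coordinates of $G$. This reduces the claim to the case $d=1$, with $m(r)\leq r$ for all $r\in\R$.

The set $\{m\geq t\}$ is closed and contained in $[t,\infty)$. If it is empty, there is nothing to prove. Otherwise write its least point as $a+t$, with $a\geq0$. On the interval $(a,a+t)$ we have $m<t$ by minimality, and $m>0$ by the Lipschitz property. Since $w(s)=\varphi(a+s)/\varphi(s)=e^{-as-a^2/2}$ is nonincreasing,
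\begin{align*}
\P(m(G)\geq t)&\leq\int_t^\infty\varphi(a+s)\,ds\leq w(t)\int_t^\infty\varphi(s)\,ds=w(t)\,\frac{\alpha}{2},\\
\P(0<m(G)<t)&\geq\int_0^t\varphi(a+s)\,ds\geq w(t)\int_0^t\varphi(s)\,ds=w(t)\,\frac{1-\alpha}{2}.
\end{align*}
Therefore $(1-\alpha)\,\P(m(G)\geq t)\leq\alpha\,\P(0<m(G)<t)$. Add $\alpha\,\P(m(G)\geq t)$ to both sides.
\end{proof}

Now suppose $\mu_i\leq\mu_j$ for some $j\neq i$, and write $X_k=\mu_k+\sigma_kG_k$ with $G\sim\cN(0,I_d)$. Each $Z_{ik}$ is affine in $G$ and has variance one, so $Z_{ik}=u_k^\top G+\mathbb{E}Z_{ik}$ for a unit vector $u_k$. Their minimum $M_i$ is thus a 1-Lipschitz function of $G$. Also $M_i\leq Z_{ij}\leq u_j^\top G$, since $\mathbb{E}Z_{ij}\leq0$. By \eqref{eq:margin} and Lemma~\ref{lemma:depth},
\[
\P(i\text{ wins and }p_i^*\leq\alpha)\leq\P(M_i\geq t)\leq\alpha\,\P(M_i>0)=\alpha\,\P(i\text{ wins}).
\]
Dividing by $\P(i\text{ wins})>0$ gives the first claim. Summing over all $i$ that are not the best gives the second. \hfill$\square$

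\paragraph{Commentary and Modification.}
The earlier proofs show that each $p_{ij}$ is a selective p-value for the null $\mu_i\leq\mu_j$. This takes three steps:
\begin{enumerate}
\item Solve the selection event for its truncation limits, and identify $p_{ij}$ as a tail probability of the resulting conditional law.
\item Apply the probability integral transform when $\mu_i=\mu_j$.
\item Show that this boundary case remains least favorable after selection.
\end{enumerate}
\citet{GFH} carry out the first step with an exponential family calculation and take the other two as standard. \citet{Sood25} carries out the first with regression residuals, and obtains the other two from Theorem~1 and Example~3 of \citet{Sood24}. A derivation from the polyhedral lemma \citep{Lee,TTLT} follows the same plan.

The proof above is shorter because Theorem~\ref{thm:winner} concerns only the maximum $p_i^*$. When it rejects, all $d-1$ leads are large at once. Using them together lets us discard the truncation points in \eqref{eq:margin}. No pivot is constructed, and the whole composite null enters through the pointwise inequality $Z_{ij}\leq u_j^\top G$. We also prove directly that the simple rule $M_i\geq t$ is valid. \citet{Sood25} reaches that conclusion only after a further argument, his Theorem~2, which bounds every selective p-value from above.

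Several ingredients come from earlier work. Conditioning on the winner goes back to \citet{GM}, and singling out one true pairwise null is the idea of \citet{Berger}. Our reduction to one dimension uses the same lines as the selective proofs. The bound behind \eqref{eq:margin} is the easy half of Corollary~1 of \citet{Sood25}, whose proof shows that in fact $p_i^*=2(1-\Phi(M_i))$ for the winner. The integral comparison is a form of the classical monotonicity of Mills' ratio. Sood's Theorem~2 uses that monotonicity together with the fact that correlations are at most one, which corresponds to our Lipschitz condition. \citet{HF} also compare the mass of a ray with that of an adjacent segment, in order to rank their p-values. Finally, \citet{TS} relate selective p-values to the distance from a boundary, and note the factor of two for a flat boundary. The contribution here is to obtain validity from Lemma~\ref{lemma:depth}, without first calibrating any selective p-value.

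Two modifications are immediate. To verify the lowest rank, apply the theorem to $-X$. To allow a known covariance matrix $\Sigma$, write $X=\mu+\Sigma^{1/2}G$ and define $Z_{ij}$ as $X_i-X_j$ divided by its standard deviation, assumed positive. Each $Z_{ij}$ is still affine in $G$ with variance one, so the rule $M_i\geq t$ remains valid by the same proof. This recovers a consequence of Theorems~1 and~2 of \citet{Sood25}, although his full test can be more powerful for correlated data.

\section{Top-$K$ Methods}\label{sec:procedures}

Lemma~\ref{lemma:depth} applies to any fixed collection of comparisons. For a nonempty set $E$ of ordered pairs of distinct labels, put $M_E=\min_{(i,j)\in E}Z_{ij}$. As in Section~\ref{sec:proof}, $M_E$ is 1-Lipschitz in $G$, and any pair in $E$ with $\mu_i\leq\mu_j$ supplies a unit vector $u$ with $M_E\leq u^\top G$. Hence
\begin{equation}\label{eq:pairs}
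\P(M_E\geq t)\leq\alpha\,\P(M_E>0)\qquad\text{if }\mu_i\leq\mu_j\text{ for some }(i,j)\in E.
\end{equation}
The two procedures and corollaries below are those of \citet{GFH}. Each corollary follows from a suitable choice of $E$.

\subsection{Ordered Ranking}

Let $\pi_1,\ldots,\pi_d$ be the labels in decreasing order of their observations.

\medskip
\noindent\textbf{Procedure 1}. For $k=1,\ldots,d-1$ in turn, apply the test of Theorem~\ref{thm:winner} to $X_{\pi_k},\ldots,X_{\pi_d}$, stopping at the first non-rejection. If there were $K\geq1$ rejections, declare
\[
\mu_{\pi_1}>\cdots>\mu_{\pi_K}>\max_{\ell>K}\mu_{\pi_\ell}.
\]

\begin{corollary}\label{cor:ranks}
Procedure 1 makes a false declaration with probability at most $\alpha$.
\end{corollary}

\begin{proof}
Call a list $(i_1,\ldots,i_k)$ of distinct labels, with $1\leq k<d$, a \emph{first mistake} if the inequality
\[
\mu_{i_\ell}>\max_{j\notin\{i_1,\ldots,i_\ell\}}\mu_j
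\]
holds for all $\ell<k$ and fails for $\ell=k$. This property does not depend on the data. To each first mistake attach the set
\[
E=\big\{(i_\ell,j):\ \ell\leq k,\ j\notin\{i_1,\ldots,i_\ell\}\big\},
\]
which satisfies the condition in \eqref{eq:pairs}. The event $M_E>0$ says that the observed ranking begins with this list. These events are disjoint, because no first mistake is a proper initial segment of another.

If the declaration is false, the observed ranking begins with a first mistake of some length $k\leq K$. The first $k$ tests rejected, so \eqref{eq:margin} gives $M_E\geq t$ for that list. Summing \eqref{eq:pairs} over all first mistakes bounds the probability of this by $\alpha$.
\end{proof}

This argument replaces the appeal in \citet{GFH} to the sequential testing of random nested hypotheses \citep[Section~5]{HF}.

\subsection{Top-$K$ Set}

Now fix $1\leq K<d$ in advance, and let $\hat S=\{\pi_1,\ldots,\pi_K\}$.

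\medskip
\noindent\textbf{Procedure 2}. For each $i\in\hat S$, apply the test of Theorem~\ref{thm:winner} to $X_i$ together with the $d-K$ observations outside $\hat S$. If every test rejects, declare $\min_{i\in\hat S}\mu_i>\max_{j\notin\hat S}\mu_j$.

\begin{corollary}\label{cor:set}
Procedure 2 makes a false declaration with probability at most $\alpha$.
\end{corollary}

\begin{proof}
Fix a set $S$ of size $K$ with $\min_{i\in S}\mu_i\leq\max_{j\notin S}\mu_j$, and take $E=S\times S^c$. Then $M_E>0$ exactly when $\hat S=S$. If in addition every test rejects, then $M_E\geq t$ by \eqref{eq:margin}. So \eqref{eq:pairs} gives
\[
\P(\hat S=S\text{ and every test rejects})\leq\alpha\,\P(\hat S=S).
\]
Sum over all such $S$.
\end{proof}

\section{Discussion}

All three guarantees of \citet{GFH} follow from one inequality for Lipschitz functions of a Gaussian vector. The inequality also shows why no multiplicity correction is needed. Another competitor adds another term to a minimum, which affects neither the Lipschitz bound nor the linear upper bound. The constant $\alpha$ in Lemma~\ref{lemma:depth} cannot be lowered, since $m(g)=u^\top g$ gives equality. This is the case of two variables with equal means.

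The tests themselves are unchanged, so we refer to \citet{GFH} for simulations and an application to survey data. The exact conditional law remains useful for questions beyond Theorem~\ref{thm:winner}, such as a confidence interval for one particular difference $\mu_i-\mu_j$ after selection. Our argument does not supply such intervals.

\end{document}
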